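# The Dispersion of Common Randomness Generation from Sources with Finite Information Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe $n$ samples of a correlated memoryless source, and the first can talk to the second through $n$ uses of a channel. Their outputs must be within a fixed total variation distance $\epsilon\in(0,1)$ of a shared uniform random variable. We determine the logarithm of the largest achievable range of this variable up to $o(\sqrt n)$.

The source alphabets may be finite, countable or continuous, provided that the information density has a finite second moment. The channel has positive capacity. It may be a noiseless link, a discrete memoryless channel, or a compact-input memoryless channel satisfying continuity and moment conditions. The result covers randomized senders. It also covers deterministic senders if the channel capacity is below $H(X|Y)$ or if $\log P_X(X)$ has a finite second moment.

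The coefficient of $\sqrt n$ is a quantile of an explicit function of a Gaussian vector with single-letter parameters. We assume neither uniqueness of the optimal auxiliary variable nor differentiability of the rate function, and the limit law need not be Gaussian.

## I. Introduction

Common randomness (CR) is a random variable known to two distant terminals. It is used for identification over channels [3], for coding against jammers and for key agreement; see the survey [4]. The CR capacity gives the amount obtainable per source sample as the block length tends to infinity. Under a delay constraint, one also needs to know how much is lost at block length $n$. The term of order $\sqrt n$ answers this question.

Ahlswede and Csiszár [2] found the CR capacity of finite sources with one-way communication. Labidi, Ezzine, Deppe, Wiese and Boche [1] treated countable alphabets and noisy channels under the conditions
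$$\mathbb E[\log^2P_X(X)]<\infty,\qquad \mathbb E[\log^2P_Y(Y)]<\infty .$$
Polish alphabets were considered in [5], and general channels in [6]. These are first-order results.

Exact second-order terms are known for channel coding [7], [8], randomness extraction [9], key agreement with unlimited communication [10] and joint source-channel coding [11]. For rate-limited CR generation, the closest result is due to Liu, Courtade, Cuff and Verdú [12]. It concerns noiseless links and an omniscient sender, whose observation determines those of the receivers.

When the receiver's observation is noisy, the capacity formula contains an auxiliary variable subject to a Markov condition $U-X-Y$. This is a recognized obstacle to second-order converses [13], studied mostly for source coding with a helper. There, achievability bounds are given in [14], [15], and reverse hypercontractivity gives a converse of order $\sqrt n$ without a matching constant [16]. The converse of [17] accounts for the fluctuation of the type of $X^n$. To our knowledge, the second-order term of CR generation has not been determined even for the binary symmetric source with a noiseless link of rate below $H(X|Y)$.

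In this work we determine the second-order term for every source whose information density is square integrable, over the positive-capacity channels of Section II-C. Deterministic senders need one further moment condition when the CR capacity equals $H(X)$. All sources admitted in [1] satisfy these hypotheses. When the rate function is differentiable and the optimizers are unique, the dispersion for randomized senders is
$$\frac{\operatorname{Var}\big(\imath(U;Y)-s\,\imath(U;X)\big)+w}{(1-s)^2}.$$
Here $U$ is optimal, $s$ is the slope of the information bottleneck curve and $w$ is the channel dispersion. Theorem 7 gives the general answer.

The main new step is the converse. We show that, with high probability, the information density of any code is bounded by an i.i.d. sum known to the sender plus a martingale driven by the receiver's noise. We then show that, when the protocol succeeds, this martingale has the variance of an optimal single-letter test channel.

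Several ingredients have precedents. The martingale decomposition is in the spirit of the Kemperman–Kesten strong converse for channels with feedback [21]. The optimality conditions in Lemma 4 adapt those of [19], [20]. The direct part uses soft covering with a likelihood encoder [22], and it adapts the test channel to the observed sequence, as in [15].

*Paper Outline:* Section II collects facts about test channels and communication channels. Section III states the model and the theorem. Sections IV and V prove its direct and converse parts. Section VI concludes.

## II. Preliminaries

### A. Notations

Logarithms are natural and alphabets are standard Borel. We write $\imath(A;B)$ for the information density and $\mathcal P(\mathcal X)$ for the set of probability measures on $\mathcal X$. The symbols $o_P$ and $O_P$ denote orders in probability, and $a^+=\max\{a,0\}$. The entropy $H(X)=\mathbb E[-\log P_X(\{X\})]$ is infinite if $X$ is not discrete. We put $H(X|Y)=H(X)-I(X;Y)$.

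We use Markov's inequality in the form
$$A\ge0,\ \ \mathbb EA\le1\quad\Longrightarrow\quad \Pr\{\log A>\tau\}\le e^{-\tau}. \tag{1}$$
In particular, a log-likelihood ratio $\log(dP/dP')$ is below $-\tau$ with $P$-probability at most $e^{-\tau}$. Its negative part has mean at most the total variation distance, so Pinsker's inequality gives
$$\mathbb E_P\Big|\log\frac{dP}{dP'}\Big|\le D(P\|P')+\sqrt{2D(P\|P')}. \tag{2}$$

### B. Test Channels

Throughout, the source satisfies
$$P_{XY}\ll P_X\times P_Y,\qquad \mathbb E[\imath(X;Y)^2]<\infty. \tag{S}$$
On countable alphabets $\imath(X;Y)\le-\log P_X(X)$, and likewise for $Y$. Hence either moment condition of [1] implies (S).

Let $p(x,y)$ be the density in (S) and put $P_x=p(x,\cdot)P_Y$. After a change on a null set, every $P_x$ is a probability measure and $g_0(x)=D(P_x\|P_Y)$ is finite. By (S), $g_0\in L^2(P_X)$. For a probability density $q$ with respect to $P_Y$, define
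$$h_q(x)=\int\log q\,dP_x=g_0(x)-D(P_x\|qP_Y)\le g_0(x). \tag{3}$$

**Definition 1.** A *test channel* is a random variable $U$ with $U-X-Y$. Put
$$F(R)=\sup\{I(U;Y):I(U;X)\le R\},\qquad v(U)=\mathbb E\operatorname{Var}\big(\imath(U;Y)\mid U,X\big).$$
A test channel is *optimal at $R$* if it attains this supremum.

The function $F$ is the information bottleneck curve [18], [19]. It is nondecreasing, and concave by time sharing. It satisfies $0\le F(R)\le R$. Quantizing $X$ shows that $F(R)\to I(X;Y)$ as $R\to\infty$.

**Lemma 2.** *The variables $\imath(U;Y)^2$, with $U$ ranging over all test channels, are uniformly integrable.*

*Proof.* The Markov condition gives $\mathbb E\,e^{\imath(U;Y)-\imath(X;Y)}\le1$. By (1),
$$\Pr\{|\imath(U;Y)|>2\tau\}\le2e^{-\tau}+\Pr\{\imath(X;Y)>\tau\}.$$
Now apply (S). ∎

**Lemma 3.** *The set $\mathcal C_R=\{(I(U;Y),v(U)):I(U;X)\le R\}$ is compact. In particular, optimal test channels exist, and $v$ attains a minimum and a maximum over them.*

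*Proof.* Give $\mathcal X$ a Polish topology with the same Borel sets, in which $x\mapsto p(x,\cdot)\in L^1(P_Y)$ is continuous [23, Thm. 13.11]. Spaces of measures carry the weak topology.

Identify a test channel with the law $\mu$ of its posterior $Q=P_{X|U}$. These laws form the set $\mathcal M$ of all $\mu\in\mathcal P(\mathcal P(\mathcal X))$ with barycenter $P_X$. This set is closed and tight, hence compact.

For $Q\in\mathcal P(\mathcal X)$ put $q^Q=\int p(x,\cdot)Q(dx)$. With $X\sim Q$ and $Y$ generated from $X$ by the kernel $P_x$, define
$$a(Q)=\mathbb E\log q^Q(Y),\qquad v(Q)=\mathbb E\operatorname{Var}(\log q^Q(Y)\mid X),\qquad r(Q)=D(Q\|P_X).$$
Then $\mu(a)=I(U;Y)$, $\mu(v)=v(U)$ and $\mu(r)=I(U;X)$.

Define $a_B,v_B$ in the same way, with the logarithm clipped to $[-B,B]$. If $Q_k\to Q$, realize these laws by variables $X_k\to X$ almost surely. Then $p(X_k,\cdot)\to p(X,\cdot)$ and $q^{Q_k}\to q^Q$ in $L^1(P_Y)$. Hence $a_B$ and $v_B$ are bounded and continuous. Lemma 2 gives
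$$\sup_{\mu\in\mathcal M}\mu\big(|a-a_B|+|v-v_B|\big)\to0\qquad(B\to\infty). \tag{4}$$
Thus $\mu(a)$ and $\mu(v)$ are continuous on $\mathcal M$.

By the Donsker–Varadhan formula and separability of $\mathcal P(\mathcal X)$, there are bounded continuous functions $f^{(1)},f^{(2)},\dots$ with $\int e^{f^{(l)}}dP_X=1$ such that
$$r_k(Q):=\max_{l\le k}Q(f^{(l)})\uparrow r(Q). \tag{5}$$
Therefore $\{\mu\in\mathcal M:\mu(r)\le R\}$ is closed, and $\mathcal C_R$ is its continuous image. ∎

**Lemma 4.** *Let $s$ be a supergradient of $F$ at $R>0$. There is $g_s\in L^2(P_X)$ with $g_s\le g_0$ and $\mathbb Eg_s(X)=F(R)-sR$ such that every $U$ optimal at $R$ satisfies*
$$\mathbb E[\imath(U;Y)\mid U,X]=g_s(X)+s\,\imath(U;X)\quad\text{a.s.} \tag{6}$$
*For $s=0$ this is the function $g_0$ above. For $s>0$, every optimal $U$ has $I(U;X)=R$, and every density $q$ satisfies*
$$\mathbb E\exp\frac{h_q(X)-g_s(X)}{s}\le1. \tag{7}$$

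*Proof.* If $s=0$, then $F(R)=I(X;Y)$. An optimal $U$ has $I(X;Y|U)=0$, so $\imath(U;Y)=\imath(X;Y)$ and (6) follows.

Let $s>0$. For a measurable family of densities $(q_u)$ and a probability measure $\nu$, put
$$g(x)=s\log\int e^{h_{q_u}(x)/s}\,\nu(du)\le g_0(x).$$
We first show that
$$\mathbb Eg(X)\le F(R)-sR. \tag{8}$$
We may assume that $g$ is integrable. Define a test channel by
$$P_{U'|X=x}(du)=e^{(h_{q_u}(x)-g(x))/s}\nu(du). \tag{9}$$
Nonnegativity of divergence gives $sI(U';X)\le\mathbb Eh_{q_{U'}}(X)-\mathbb Eg(X)$ and $\mathbb Eh_{q_{U'}}(X)\le I(U';Y)$. Hence $\mathbb Eg\le I(U';Y)-sI(U';X)\le F(R)-sR$.

Now let $U$ be optimal. Take $\nu=P_U$ and $q_u=dP_{Y|U=u}/dP_Y$, and call the resulting function $g_s$. The Gibbs variational principle gives
$$g_s(X)\ge\mathbb E[h_{q_U}(X)-s\,\imath(U;X)\mid X],$$
with equality exactly when $P_{U|X}$ is (9). The right side has mean $F(R)-sI(U;X)\ge F(R)-sR$. By (8), equality holds throughout. This proves (6) for this $U$, the value of $\mathbb Eg_s$, and $I(U;X)=R$.

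Next, add a new index with density $q$ and weight $\alpha$, and give $P_U$ the weight $1-\alpha$. By (8),
$$\mathbb E\log\big(1-\alpha+\alpha e^{(h_q(X)-g_s(X))/s}\big)\le0.$$
Dividing by $\alpha\downarrow0$ and using Fatou's lemma proves (7). The choice $q=1$ gives $\mathbb Ee^{-g_s(X)/s}\le1$. Together with $g_s\le g_0$, this shows $g_s\in L^2(P_X)$.

Finally, let another optimal test channel produce $g'$. Averaging (7) over its densities gives $\mathbb Ee^{(g'(X)-g_s(X))/s}\le1$. Since $\mathbb Eg'=\mathbb Eg_s$, Jensen's inequality forces $g'=g_s$ almost surely. ∎

### C. Communication Channels

Let $W=(W_t)_{t\in\mathcal T}$ be a memoryless channel whose capacity $C\in(0,\infty)$ is attained by some input law. All such laws induce the same output law $P^*$, and $D(W_t\|P^*)\le C$ for every $t$ [24]. Put $\jmath(t,z)=\log\frac{dW_t}{dP^*}(z)$. We assume:

**(W)** The input alphabet $\mathcal T$ is a compact metric space, $t\mapsto W_t$ is continuous in total variation, and the variables $\jmath(t,Z)^2$ with $Z\sim W_t$ are uniformly integrable over $t$.

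Every discrete memoryless channel of positive capacity qualifies. So do peak-limited Gaussian and Poisson channels, for which $\jmath(t,z)\le c(1+|z|)$.

For an input law $P$, let $w(P)=\int\operatorname{Var}_{W_t}(\jmath(t,Z))\,P(dt)$. Let $w_-$ and $w_+$ be its infimum and supremum over the capacity-achieving laws.

**Lemma 5.** *The values $w_\pm$ are attained. For every $\delta>0$ there are $\gamma>0$ and finitely many output laws $\Pi_l\ge P^*/2$ such that*
$$w(P)\notin(w_--\delta,w_++\delta)\quad\Longrightarrow\quad\min_l\int D(W_t\|\Pi_l)\,P(dt)\le C-\gamma .$$
*The variance of $\log(dW_t/d\Pi_l)$ under $W_t$ is bounded in $t$.*

*Proof.* If $\Pi\ge P^*/2$, then $\log(dW_t/d\Pi)\le\jmath(t,\cdot)+\log2$, so its squares are uniformly integrable. Clipping as in Lemma 3 shows that $D(W_t\|\Pi)$ is continuous in $t$ and that $w$ is continuous in $P$.

If $P$ does not achieve capacity, put $\Pi=(PW+P^*)/2$. By convexity,
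$$\int D(W_t\|\Pi)\,P(dt)\le\tfrac12\big(I(P,W)+C\big)<C.$$
The integral stays bounded away from $C$ on a neighborhood of $P$, and it is an upper bound on the mutual information there. Both assertions follow by compactness. ∎

We also admit a noiseless link carrying one of $\lfloor e^{nC}\rfloor$ messages, where $C>0$. For it we set $w_\pm=0$ and use uniform inputs. The sum $\sum_i\jmath(T_i,Z_i)$ is then read as $\log\lfloor e^{nC}\rfloor$ if input and output agree, and as $-\infty$ otherwise.

## III. System Model, Definitions and Main Result

### A. System Model and Definitions

Let $(X^n,Y^n)$ be i.i.d. with law $P_{XY}$. From $X^n$, Terminal $A$ produces a variable $K\in\{1,\dots,M\}$ and a channel input $T^n$. From $Y^n$ and the channel output $Z^n$, Terminal $B$ produces $L\in\{1,\dots,M\}$. The terminals may use independent private randomness. A protocol that uses none is *deterministic*, as are the protocols of [1].

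At a fixed error probability, $H(K)$ can be inflated on the event $K\ne L$. We therefore require approximate uniformity.

**Definition 6.** The *score* of a protocol is
$$\mathsf S=\sum_{k=1}^M\min\big\{\Pr\{K=L=k\},\,1/M\big\}.$$
Thus $1-\mathsf S$ is the total variation distance between $P_{KL}$ and the uniform law on the diagonal. Let $M^*(n,\epsilon)$ be the largest $M$ for which $\mathsf S\ge1-\epsilon$ is possible. Define $M^*_{\det}(n,\epsilon)$ likewise for deterministic protocols.

### B. Main Result

The function $R-F(R)$ is convex and unbounded, and it vanishes at $0$. From now on, $R$ is the unique solution of
$$R=F(R)+C. \tag{10}$$
The CR capacity of [1], [2] is $\min\{R,H(X)\}$, and $R<H(X)$ holds exactly when $C<H(X|Y)$.

Let $\mathcal S=\{F'(R-),F'(R+)\}$. This set has one or two elements. They lie in $[0,1)$, since $F'(R-)\le F(R)/R<1$. Let $v_-\le v_+$ be the extreme values of $v(U)$ over the test channels optimal at $R$, and put $V_\pm=v_\pm+w_\pm$.

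Let $(G_s)_{s\in\mathcal S}$ be a centered Gaussian vector with the covariance of $(g_s(X))_{s\in\mathcal S}$. If $\mathbb E[\log^2P_X(X)]<\infty$, add a coordinate $G_H$ corresponding to $-\log P_X(X)$. With an independent standard normal $N$, define
$$\tilde N=\begin{cases}\sqrt{V_+}\,N,&N\ge0,\\ \sqrt{V_-}\,N,&N<0,\end{cases}\qquad\qquad \Xi=\min_{s\in\mathcal S}\frac{G_s+\tilde N}{1-s}.$$
A continuous function of a Gaussian vector has connected support. It therefore has a unique $\epsilon$-quantile, which we denote by $\mathsf q_\epsilon$.

**Theorem 7.** *Let the source satisfy (S), let the channel be as in Section II-C, and let $0<\epsilon<1$.*

1. *With private randomness,*
$$\log M^*(n,\epsilon)=nR+\sqrt n\,\mathsf q_\epsilon(\Xi)+o(\sqrt n).$$
2. *If $R<H(X)$, the same expansion holds for $\log M^*_{\det}(n,\epsilon)$.*
3. *If $R\ge H(X)$ and $\mathbb E[\log^2P_X(X)]<\infty$, then*
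$$\log M^*_{\det}(n,\epsilon)=nH(X)+\sqrt n\,\mathsf q_\epsilon(\Xi')+o(\sqrt n),$$
*where $\Xi'=\min\{\Xi,G_H\}$ if $R=H(X)$, and $\Xi'=G_H$ if $R>H(X)$.*

For independent $X$ and $Y$, part 1 reduces to the channel coding expansion of [7], [8]. The case $R>H(X)$ of part 3 agrees with the extraction rate of [9].

**Corollary 8.** *Suppose in addition that $F$ is differentiable at $R$ with slope $s$, that $v_-=v_+$, and that $w_-=w_+=w$. For any optimal $U$,*
$$\log M^*(n,\epsilon)=nR+\frac{\sqrt{n\,[\operatorname{Var}(\imath(U;Y)-s\,\imath(U;X))+w]}}{1-s}\,\Phi^{-1}(\epsilon)+o(\sqrt n),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* By (6) and the law of total variance, the variance shown equals $\operatorname{Var}g_s(X)+v(U)$. ∎

**Remark 9.** Suppose that $\mathcal X$ is countable and $D(P_x\|P_{x'})<\infty$ for all $x,x'$. Then $F$ is differentiable at $R$. Indeed, with two slopes, (6) would make $\imath(U;X)$ a function of $X$. All values $h_{q_u}(x)$ are finite, so (9) makes $P_{UX}$ equivalent to $P_U\times P_X$. Hence $\imath(U;X)=0$, contradicting $I(U;X)=R$. This applies to the Poisson source $(N_0+N_1,N_0+N_2)$, where the $N_i$ are independent Poisson variables with positive means.

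**Example 10.** Let $X$ be a fair bit, and obtain $Y$ by flipping it with probability $\theta\in(0,\frac12)$. Write $H_b$ for binary entropy, $*$ for binary convolution and $\ell(u)=\log\frac{1-u}{u}$. For $0<C<H_b(\theta)$, let $\alpha\in(0,\frac12)$ solve $H_b(\alpha*\theta)-H_b(\alpha)=C$.

By strict convexity in Mrs. Gerber's lemma [25], the optimal posteriors are $\alpha$ and $1-\alpha$. Thus
$$R=\log2-H_b(\alpha),\qquad s=\frac{(1-2\theta)\,\ell(\alpha*\theta)}{\ell(\alpha)},\qquad v_\pm=\theta(1-\theta)\,\ell(\alpha*\theta)^2 .$$
Here $g_s$ is constant. The whole source contribution comes from the receiver's noise, and none from the type of $X^n$.

**Example 11.** Let $A$ be finite-valued and nonuniform on its support. Let $Y=A$ with probability $\theta\in(0,1)$, and let $Y$ be an erasure otherwise. Let $X$ consist of $A$ and an independent fair bit. Then $F(R')=\theta\min\{R',H(A)\}$. For a noiseless link with $C=(1-\theta)H(A)$, we obtain $\mathcal S=\{0,\theta\}$ and
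$$\Xi=\min\Big\{G_0+\sqrt v\,N,\ \frac{\sqrt v\,N}{1-\theta}\Big\},$$
where $v=\theta(1-\theta)\mathbb E[\log^2P_A(A)]$ and $\operatorname{Var}G_0=\theta^2\operatorname{Var}(\log P_A(A))$. This law is not Gaussian.

The following notation is used in both parts of the proof. For $\lambda\in\mathbb R$, put $M=\lceil e^{nR+\lambda\sqrt n}\rceil$ and
$$G_{s,n}=\frac1{\sqrt n}\sum_{i=1}^n\big(g_s(X_i)-\mathbb Eg_s\big),\qquad \beta_n=\max_{s\in\mathcal S}\big[(1-s)\lambda-G_{s,n}\big].$$
Define $\beta$ in the same way from $(G_s)$. Then $\{\Xi>\lambda\}=\{\tilde N>\beta\}$, and the same holds with weak inequalities. By (10) and Lemma 4,
$$\min_{s\in\mathcal S}\Big[\sum_{i=1}^n g_s(X_i)+s\log M\Big]+nC-\log M=-\sqrt n\,\beta_n+o(1). \tag{11}$$

## IV. Direct Proof of Theorem 7

Fix $\eta>0$ such that $-4\eta$ is not an atom of $\beta$. We first construct a test channel for the whole block, and then turn it into a code.

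**Choice of the Variance.** Define the *mode* $b$ to be $+$ if $\beta_n+4\eta>0$, and $-$ otherwise. Let $U^b$ be optimal at $R$ with $v(U^b)=v_b$. Given $b$, draw $T^n$ independently of the source, i.i.d. from a capacity-achieving law $P$ with $w(P)=w_b$.

The construction has finitely many alternatives. We realize each of them on the same probability space and then select one. A law of large numbers that holds for each alternative then holds for the selected one.

**Adjustment of the Rate.** Suppose first that $\max\mathcal S>0$. By Lemma 4, $\imath(U^b;X)$ is square integrable with mean $R$. Let $m=\lceil c\sqrt n\rceil$, with $c$ fixed below. Generate $U_1,\dots,U_{n-m}$ letter by letter through $P_{U^b|X}$, and put
$$e_n=\frac1{\sqrt n}\Big(\log M-mR-\sum_{i\le n-m}\imath(U_i;X_i)\Big).$$
By Chebyshev's inequality there is a constant $A$, independent of $c$, with $\limsup\Pr\{|e_n|>A\}\le\eta$. If $|e_n|\le A$, choose $\hat e\in\eta\mathbb Z\cap[e_n-2\eta,e_n-\eta]$. Otherwise put $\hat e=0$.

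On the last $m$ letters, use a test channel optimal at $R+\hat e/c$. Fix $c$ so large that, for each of the finitely many values of $\hat e$, this rate is positive and
$$c\,[F(R+\hat e/c)-F(R)]\ge\min_{s\in\mathcal S}s\hat e-\eta .$$

Below, each single-letter information density refers to the test channel used in that position. On $\{|e_n|\le A\}$, the weak law of large numbers on the last $m$ letters gives
$$\sum_{i\le n}\imath(U_i;X_i)\le\log M-\eta\sqrt n+o_P(\sqrt n), \tag{12}$$
$$\sum_{i>n-m}\imath(U_i;Y_i)\ge mF(R)+\sqrt n\Big(\min_{s\in\mathcal S}se_n-3\eta\Big)-o_P(\sqrt n).$$
Define
$$\Sigma=\sum_{i\le n}\imath(U_i;Y_i)+\sum_{i\le n}\jmath(T_i,Z_i).$$
Apply (6) to the first $n-m$ letters for each $s\in\mathcal S$, and then use (11). On $\{|e_n|\le A\}$ this yields
$$\Sigma-\log M\ge\sqrt n\,(N_n^b-\beta_n-3\eta)-o_P(\sqrt n), \tag{13}$$
where
$$\sqrt n\,N^b_n=\sum_{i\le n-m}\big(\imath(U_i;Y_i)-\mathbb E[\imath(U_i;Y_i)\mid U_i,X_i]\big)+\sum_{i\le n}\jmath(T_i,Z_i)-nC .$$

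**The Case of Zero Slope.** Now let $\mathcal S=\{0\}$, so that $F(R)=I(X;Y)$. This case needs a separate argument, because $\imath(U^b;X)$ may have infinite variance. If $I(X;Y)=0$, constant $U_i$ suffice.

Otherwise, for large $n$, choose $R_n\in(0,R)$ and a supergradient $s_n>0$ of $F$ at $R_n$ with
$$s_n(R-R_n)=\eta/\sqrt n .$$
This is possible because the graph of the superdifferential is connected. Since $F'(R-)=0$, we have $s_n\to0$. Use a test channel $U^{(n)}$ optimal at $R_n$ on all $n$ letters.

The squares of $s_n\imath(U^{(n)};X)$ are uniformly integrable. This follows from (6), Lemma 2, $g_{s_n}\le g_0$ and $\mathbb Ee^{-g_{s_n}/s_n}\le1$. Moreover, $\mathbb E|s_n\imath(U^{(n)};X)|\le s_n(R+2)\to0$. These variables therefore tend to $0$ in $L^2$, and
$$s_n\Big(\sum_{i\le n}\imath(U_i;X_i)-\log M+\eta\sqrt n\Big)=-\eta\sqrt n+o_P(\sqrt n).$$
This proves (12).

Concavity gives $I(X;Y)-I(U^{(n)};Y)\le\eta/\sqrt n$. By (2) and Lemma 2, $\imath(X;Y)-\imath(U^{(n)};Y)\to0$ in $L^2$. Hence (13) also holds, with the first sum in $N_n^b$ replaced by $\sum_{i\le n}(\imath(X_i;Y_i)-g_0(X_i))$.

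**Properties of the Block Test Channel.** Let $\mathbf U$ consist of $U_1,\dots,U_n$ and the label of the selected alternative. The left side of (12) is $\log(dP_{\mathbf U|X^n}/d\nu)$, where $\nu$ is a sum of product laws, one for each label. The total mass of $\nu$ is bounded in $n$. By (1), $\imath(\mathbf U;X^n)$ exceeds that left side by at most $O_P(1)$. Thus
$$\limsup_n\Pr\{\imath(\mathbf U;X^n)>\log(M/n)\}\le\eta. \tag{14}$$

For each fixed mode, the summands of $N_n^b$ have mean zero given $X^n$. By the central limit theorem, $N_n^b$ converges jointly with $(G_{s,n})$ to $\sqrt{V_b}\,N$, independent of $(G_s)$.

For $\tau>0$, the event $\{\sqrt{V_+}N>\tau\}$ equals $\{\tilde N>\tau\}$. For $\tau<0$, the same is true with $V_-$. Our choice of mode and (13) therefore give
$$\liminf_n\Pr\{\Sigma>\log(nM)\}\ge\Pr\{\tilde N>\beta+4\eta\}-\eta. \tag{15}$$

**Code Construction.** Draw $M$ independent pairs $(\mathbf U(k),T^n(k))$ from the law of $(\mathbf U,T^n)$. Consider an *ideal experiment* in which $K$ is uniform and $X^n$ is drawn from $P_{X^n|\mathbf U=\mathbf U(K)}$.

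**Encoder.** Given $X^n$, Terminal $A$ draws $K$ from its conditional law in the ideal experiment and sends $T^n(K)$.

**Decoder.** Terminal $B$ evaluates $\Sigma$ for every codeword. It outputs the unique index with $\Sigma>\log(nM)$, or $1$ if there is no unique such index.

**Error Analysis.** The total variation distance $\zeta$ between the real and ideal experiments equals that between their laws of $X^n$. The soft-covering lemma [22, Sec. VII] states that
$$\mathbb E\zeta\le\Pr\{\imath(\mathbf U;X^n)>\tau\}+\tfrac12\sqrt{e^\tau/M}\qquad\text{for every }\tau.$$
By (14), $\limsup\mathbb E\zeta\le\eta$.

In the ideal experiment averaged over codebooks, the selected codeword and the observations have the joint law constructed above. The other codewords are independent of the observations. For each of them $\mathbb Ee^\Sigma\le1$, as one sees by averaging first over its channel input and then over $Y^n\sim P_Y^n$. By (1), a wrong codeword passes the test with total probability at most $1/n$.

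Together with (15), this gives codebooks with
$$\liminf_n\mathsf S\ge\Pr\{\tilde N>\beta+4\eta\}-2\eta .$$
If $\lambda<\mathsf q_\epsilon(\Xi)$, the right side exceeds $1-\epsilon$ for small $\eta$. This proves the lower bound in part 1.

**Removal of Private Randomness.** Let $\mathcal H=\{x^n:P_X^n(\{x^n\})\le1/(nM)\}$. Partition $\mathcal H$ into countably many cells, each of probability at most $1/(nM)$. Write the encoder as a function of $X^n$ and a uniform seed. Draw one independent seed for each cell and one for the complement of $\mathcal H$. Given the seeds, the protocol is deterministic.

Let $p_k$ be the probability of $\{K=L=k,\ X^n\in\mathcal H\}$ given the seeds, and let $\bar p_k=\mathbb Ep_k$. The cells contribute independently, so $\operatorname{Var}p_k\le\bar p_k/(nM)$. By Cauchy–Schwarz, $\mathbb E\sum_k|p_k-\bar p_k|\le n^{-1/2}$. Hence some deterministic protocol has score at least
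$$\Pr\{K=L,\ X^n\in\mathcal H\}-\sum_k\big(P_K(k)-1/M\big)^+-n^{-1/2}, \tag{16}$$
where the probabilities refer to the randomized protocol. For our code, the sum in (16) is at most $\zeta$.

If $R<H(X)$, the law of large numbers gives $\Pr\{X^n\in\mathcal H\}\to1$. This proves the lower bound in part 2.

If $R=H(X)$, include $-\log P_X(X_i)$ in the joint central limit theorem. Then (15) remains valid with $\{X^n\in\mathcal H\}$ added on the left and $\{G_H>\lambda\}$ added on the right. Now (16) proves the lower bound in this case.

If $R>H(X)>0$, take a randomized protocol with rate tending to $R$ and score tending to $1$, which exists by part 1. Reduce both outputs modulo $M'=\lceil e^{nH(X)+\lambda\sqrt n}\rceil$. The score still tends to $1$. By (16) with $M'$ in place of $M$, deterministic protocols achieve $\liminf\mathsf S\ge\Pr\{G_H>\lambda\}$. For $H(X)=0$ the lower bound is trivial. This completes the direct proof. ∎

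## V. Converse Proof

Consider any sequence of protocols with $M=\lceil e^{nR+\lambda\sqrt n}\rceil$. We show that
$$\limsup_n\mathsf S\le\Pr\{\Xi\ge\lambda\}. \tag{17}$$
Let $\xi=(K,X^n,T^n)$ collect the variables of Terminal $A$. Given $\xi$, all the $Y_i$ and $Z_i$ are independent, with laws $P_{X_i}$ and $W_{T_i}$.

At most $M/n$ indices have $P_K(k)>n/M$, and they contribute at most $1/n$ to the score. The event that $K=L$ and $P_{K|Y^nZ^n}(K|Y^n,Z^n)\le1/n$ also has probability at most $1/n$. Hence $\mathsf S\le\Pr\{\mathcal E_n\}+2/n$, where
$$\mathcal E_n=\big\{P_K(K)\le n/M,\ \ \imath(K;Y^n)+\imath(K;Z^n|Y^n)\ge\log M-2\log n\big\}. \tag{18}$$

We first bound the channel term. Fix an output law $\Pi\ge P^*/2$. The likelihood ratio of $P_{Z^n|KY^n}$ to $W^n(\cdot|T^n)$ has mean at most $1$, and so has that of $\Pi^n$ to $P_{Z^n|Y^n}$. By (1), with probability at least $1-2/n$,
$$\imath(K;Z^n|Y^n)\le\sum_i\log\frac{dW_{T_i}}{d\Pi}(Z_i)+2\log n. \tag{19}$$
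For $\Pi=P^*$, the sum is at most $nC+B_n'$, where
$$B'_n=\sum_i\big(\jmath(T_i,Z_i)-D(W_{T_i}\|P^*)\big)=O_P(\sqrt n).$$
For the noiseless link, the uniform output law gives the same bound with $B_n'=0$.

For the source term, define
$$q_i=\frac{dP_{Y_i|K,Y^{i-1}}}{dP_Y},\qquad Q_i=P_{X_i|K,X^{i-1}},\qquad \bar q_i=q^{Q_i}.$$
We choose versions defined for all values of the conditioning variables. Then $\imath(K;Y^n)=\sum_i\log q_i(Y_i)$.

Both $(K,Y^{i-1})$ and $(K,X^{i-1})$ are test channels for $(X_i,Y_i)$. By Lemma 2, the squares of $\log q_i(Y_i)$ and $\log\bar q_i(Y_i)$ are uniformly integrable over all $i$, $n$ and protocols. Put
$$B_n=\sum_i\big(\log q_i(Y_i)-h_{q_i}(X_i)\big),\qquad \bar B_n=\sum_i\big(\log\bar q_i(Y_i)-h_{\bar q_i}(X_i)\big).$$
Given $\xi$, the terms of $B_n$ are martingale differences, and the terms of $\bar B_n$ are independent and centered.

**Claim 1.** *With probability at least $1-2/n$,*
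$$\imath(K;Y^n)\le\min_{s\in\mathcal S}\Big[\sum_ig_s(X_i)+s\log M\Big]+B_n+\log n .$$

*Proof.* Suppose that the functions $f_i:\mathcal X\to[-\infty,\infty)$ depend on $(k,X^{i-1},Y^{i-1})$ and satisfy $\int e^{f_i}dP_X\le1$. For each fixed $k$, successive conditioning under the i.i.d. source law gives $\mathbb E\exp\sum_if_i(X_i)\le1$. By (1) and a union bound over all $M$ values of $k$,
$$\Pr\Big\{\sum_if_i(X_i)>\log(nM)\ \text{ for }k=K\Big\}\le\frac1n . \tag{20}$$
For $s>0$, inequality (7) allows the choice $f_i=(h_{q_i}-g_s)/s$. Thus, with probability at least $1-1/n$,
$$\sum_ih_{q_i}(X_i)\le\sum_ig_s(X_i)+s\log(nM).$$
For $s=0$ this holds by (3). Adding $B_n$ proves the claim. ∎

It remains to identify the law of $B_n$ on $\mathcal E_n$. With $a$ and $v$ as in the proof of Lemma 3, put
$$a_n=\frac1n\sum_ia(Q_i),\qquad v_n=\frac1n\sum_iv(Q_i),\qquad D_i=D(\bar q_iP_Y\|q_iP_Y),\qquad d_n=\frac1n\sum_iD_i .$$

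**Claim 2.** *The distance of $(a_n,v_n)$ from $\mathcal C_R$ tends to $0$ in probability. Moreover,*
$$\tfrac1n\,\imath(K;Y^n)=a_n-d_n+o_P(1),\qquad \tfrac1n\operatorname{Var}(\bar B_n\mid\xi)=v_n+o_P(1). \tag{21}$$

*Proof.* Let $\mathcal F_i=\sigma(K,X^i,Y^i)$. Given $\mathcal F_{i-1}$, the law of $X_i$ is $Q_i$. Therefore
$$\mathbb E[\log q_i(Y_i)\mid\mathcal F_{i-1}]=a(Q_i)-D_i,\qquad \mathbb E\big[\operatorname{Var}(\log\bar q_i(Y_i)\mid\xi)\mid\mathcal F_{i-1}\big]=v(Q_i).$$
The inner variance depends only on $(Q_i,X_i)$, so it is $\mathcal F_i$-measurable. The weak law of large numbers for uniformly integrable martingale differences now gives (21).

Consider the random measure $\mu_n=\frac1n\sum_i\delta_{Q_i}$. Its mean belongs to the compact set $\mathcal M$, so the laws of the $\mu_n$ are tight. Let $\mu$ be a limit in distribution along a subsequence.

For a bounded continuous $f$, the martingale and i.i.d. laws of large numbers give
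$$\frac1n\sum_iQ_i(f)=\frac1n\sum_if(X_i)+o_P(1)=P_X(f)+o_P(1).$$
Hence $\mu\in\mathcal M$ almost surely.

Next, fix an index $j$ in (5). Apply (20) with $f_i$ equal to a function among $f^{(1)},\dots,f^{(j)}$ that maximizes $Q_i(f)$. The martingale differences $f_i(X_i)-r_j(Q_i)$ are bounded, so $\mu_n(r_j)\le R+o_P(1)$. Since $r_j$ is bounded and continuous, $\mu(r_j)\le R$ almost surely. Letting $j\to\infty$ gives $\mu(r)\le R$.

Thus $(\mu(a),\mu(v))\in\mathcal C_R$ almost surely. By (4), applied to $\mathbb E\mu_n$ and to $\mu$, this pair is the limit in distribution of $(a_n,v_n)$ along the subsequence. The subsequence was arbitrary, and the claim follows. ∎

**Claim 3.** *For every $\delta>0$ there is $\gamma>0$ such that, for all $n$,*
$$\Pr\{d_n\le\gamma,\ |B_n-\bar B_n|>\delta\sqrt n\}\le\delta .$$

*Proof.* Let $\Delta_i=\log\bar q_i(Y_i)-\log q_i(Y_i)$ and $J_i=\mathbf 1\{D_1+\dots+D_i\le\gamma n\}$. The indicator $J_i$ is $\mathcal F_{i-1}$-measurable. By (2) and Cauchy–Schwarz,
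$$\frac1n\sum_i\mathbb E\big[J_i|\Delta_i|\big]\le\gamma+\sqrt{2\gamma}.$$
The $\Delta_i^2$ are uniformly integrable, so $\frac1n\sum_i\mathbb E[J_i\Delta_i^2]\le\delta^3$ for small $\gamma$.

The variables $J_i(\Delta_i-\mathbb E[\Delta_i\mid\xi,Y^{i-1}])$ are orthogonal. On $\{d_n\le\gamma\}$ their sum is $\bar B_n-B_n$. Chebyshev's inequality proves the claim. ∎

We now combine the claims. By Claim 2 and (19),
$$\tfrac1n\,\imath(K;Y^n)\le F(R)+o_P(1),\qquad \tfrac1n\,\imath(K;Z^n|Y^n)\le C+o_P(1).$$
On $\mathcal E_n$, the sum of the left sides is at least $F(R)+C-o(1)$. Both bounds are therefore asymptotically tight on $\mathcal E_n$.

For the source, (21) then shows that $a_n=F(R)+o_P(1)$ and $d_n=o_P(1)$ on $\mathcal E_n$. Since $\mathcal C_R$ is compact, $v_n$ approaches $[v_-,v_+]$ on this event.

For the channel, let $\hat P$ be the empirical law of $T^n$. Apply (19) and Chebyshev's inequality to the laws $\Pi_l$ of Lemma 5. It follows that $w(\hat P)=\frac1n\operatorname{Var}(B_n'\mid\xi)$ approaches $[w_-,w_+]$ on $\mathcal E_n$.

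Put $N_n=(\bar B_n+B'_n)/\sqrt n$ and $\sigma_n^2=\operatorname{Var}(N_n\mid\xi)$, and fix $\delta>0$. By (11), (19) and Claims 1–3, outside an event of probability $\delta+o(1)$, the event $\mathcal E_n$ implies
$$N_n\ge\beta_n-2\delta\qquad\text{and}\qquad V_--\delta\le\sigma_n^2\le V_++\delta. \tag{22}$$

Given $\xi$, the variable $N_n$ is a sum of independent centered terms. By Lemma 2 and (W), the conditional Lindeberg sums tend to $0$ in expectation, and $\sigma_n^2$ has bounded mean. Hence the Lévy distance between the conditional law of $N_n$ and $\mathcal N(0,\sigma_n^2)$ tends to $0$ in probability.

Both $\beta_n$ and $\sigma_n$ are functions of $\xi$. Define $\tilde N_\delta$ like $\tilde N$, with variances $(V_--\delta)^+$ and $V_++\delta$. Then $\sigma N\le\tilde N_\delta$ for every $\sigma$ allowed by (22). Since $\beta_n$ converges in distribution to $\beta$,
$$\limsup_n\Pr\{\mathcal E_n\}\le\Pr\{\tilde N_\delta\ge\beta-3\delta\}+\delta .$$
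Letting $\delta\downarrow0$ proves (17).

For a deterministic protocol, $P_X^n(\{X^n\})\le P_K(K)$. Hence $\mathcal E_n$ also implies
$$-\log P_X^n(\{X^n\})\ge\log M-\log n. \tag{23}$$
This event is determined by $\xi$, so it can be retained in (22). Under the hypotheses of part 3 with $R=H(X)$, we obtain
$$\limsup_n\mathsf S\le\Pr\{\Xi\ge\lambda,\ G_H\ge\lambda\}.$$
If $R>H(X)$, use $M=\lceil e^{nH(X)+\lambda\sqrt n}\rceil$ instead. The bound through (18) holds for every $M$, and (23) gives $\limsup\mathsf S\le\Pr\{G_H\ge\lambda\}$.

In each case, the bound is strictly below $1-\epsilon$ when $\lambda$ exceeds the quantile in Theorem 7. Finally, suppose that a protocol with range $M'\ge nM$ has score at least $1-\epsilon$. Reducing both outputs modulo $M$ gives a protocol with range $M$ and score at least $1-\epsilon-1/n$. This is impossible for large $n$, which completes the converse proof. ∎

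## VI. Conclusion

We determined the second-order term of one-way CR generation for sources with square-integrable information density, over the channels of Section II-C. In particular, the moment conditions under which [1] obtained the capacity of countable sources already suffice for the exact $\sqrt n$ term over these channels.

Three fluctuations enter the answer: the sender's sequence, the noise in the receiver's observation and the channel noise. In the setting of Corollary 8 their variances add, and the resulting deviation is multiplied by $1/(1-s)$. Corners of the bottleneck curve and nonunique optimizers can make the limit law non-Gaussian.

We have not treated channels of zero capacity, average-cost constraints or interactive communication. The theorem also gives no rate for the $o(\sqrt n)$ remainder.
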